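# Sharp Consistency of Deep Modularity Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Modularity Networks (DMoN) cluster a graph by minimizing negative modularity plus a penalty on unequal cluster sizes. In the degree-corrected stochastic block model, the best hard assignment is known to be exactly right if the classes have equal sizes and the average degree $\lambda$ grows faster than $\log n$. What happens without these assumptions?

We answer this for arbitrary class sizes, for soft and hard assignments, and for any number of spare clusters. Recovery succeeds when the weight of the penalty lies in an interval, and fails at every density outside the closure of that interval. For assortative models we locate its endpoint within a factor of 4, and exactly for two clusters. Inside the interval, the number of errors has order $n\lambda^{-1/2}e^{-J_*\lambda}$ for an explicit $J_*$, and recovery is exact **if and only if** $J_*\lambda-\log n+\frac12\log\log n\to+\infty$. In the symmetric model this is the information-theoretic threshold. The penalty can make a consistent criterion inconsistent, and it can also recover classes that modularity merges.

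## 1 Introduction

Tsitsulin et al. (2023) train a graph neural network (GNN) to output soft cluster assignments. Their loss combines modularity (Newman, 2006) with a *collapse regularizer* that favors equal cluster sizes. Their main theorem states that, in an assortative degree-corrected stochastic block model (DC-SBM) with equal class sizes, the best hard assignment is weakly consistent if $\lambda\to\infty$ and strongly consistent if $\lambda/\log n\to\infty$.

With equal sizes, the planted partition minimizes both terms of the loss. The theorem therefore does not say what happens when the two terms compete. It also leaves open the soft assignments that the network optimizes, the number of errors, and the logarithmic regime in which exact recovery first becomes possible.

We give the regularizer a weight $\gamma\ge0$, so that $\gamma=1$ is DMoN and $\gamma=0$ is modularity. Our contributions are:

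- **A necessary and sufficient degree condition for strong consistency**, together with the number of errors up to constant factors (Theorem 7). This holds for every $\gamma$ in a window $\Gamma$, for soft and hard minimizers. Beyond the window, a constant fraction of the assignment is wrong.
- **Explicit bounds on the window.** We determine it within a factor of 4 for all assortative models, and exactly for two clusters (Theorem 2). It can be nonempty even when modularity is inconsistent (Theorem 3).
- **A guarantee for approximate minimizers.** The error of every soft assignment, and hence of every GNN output, is at most linear in its excess loss, up to an exponentially small term (Theorem 5).

## 2 Related Work

Table 1 compares the closest guarantees for optimizers of clustering objectives.

| | Objective | Unequal sizes | Soft | Exact recovery | Errors |
|---|---|---|---|---|---|
| Zhao et al. (2012) | modularity | yes | no | if $\lambda\gg\log n$ | $o(n)$ |
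| Tsitsulin et al. (2023) | DMoN | no | no | if $\lambda\gg\log n$ | $o(n)$ |
| Arts (2026) | profile likelihood | yes | no | sufficient constant at $\lambda\asymp\log n$ | $o(n)$ |
| This paper | DMoN and modularity | yes | yes | necessary and sufficient | exact order |

*Table 1: Consistency results in the DC-SBM.*

**Consistency of modularity** goes back to Bickel and Chen (2009). Zhao et al. (2012) extended it to the DC-SBM; see also the correction by Bickel et al. (2015). Their general theorem asks that a population objective have a unique optimum with strictly signed directional derivatives. Our definition of $\Gamma$ is a version of that requirement, and the passage to a population objective is their idea. Bhamidi et al. (2026) show that partitions of nearly optimal modularity are close to the truth in the balanced planted partition model. Chen et al. (2018) analyze a semidefinite relaxation.

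**Sharp thresholds** for the best possible estimator are due to Abbe et al. (2016), Mossel et al. (2016), and Abbe and Sandon (2015). For two symmetric classes, Mossel et al. reduce exact recovery to a condition on single nodes and obtain a $\log\log n$ correction. We establish a reduction of this kind for DMoN. Gao et al. (2018) give minimax exponents for the DC-SBM, Zhou and Li (2018) refine the prefactor in Chernoff-type error rates, and Arts (2026) treats the degree-corrected profile likelihood. These results concern likelihood-based or purpose-built procedures. DMoN is in general not a likelihood, and it has an exponent of its own.

**Balance constraints** allow semidefinite programs to succeed under weak assortativity (Amini and Levina, 2018). Theorem 3 is an analogue for the collapse regularizer.

**Proof techniques.** We use two standard tools: sparsity of small subgraphs, which stops errors from reinforcing each other (e.g., Alon and Kahale, 1997; Guo et al., 2026), and exponential tilting (Bahadur and Rao, 1960).

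## 3 Preliminaries

Let $A$ be the adjacency matrix of a simple graph with $n$ nodes, $m$ edges and degree vector $d$. Write $e(S)$ for the number of edges inside $S$, and $\|\cdot\|$ for the Euclidean norm. "Whp" means with probability tending to 1. The positive constants $c$ and $M$ do not depend on $n$ and may change between occurrences.

### 3.1 The DMoN objective

A *soft assignment* is an $n\times K$ matrix $C$ whose rows are probability vectors. It is *hard* if its entries are 0 or 1. With $u(C)=C^\top d/2m$ and $h(C)=C^\top\mathbf 1/n$, the loss is

$$
\mathcal L(C)=\underbrace{-\frac{1}{2m}\operatorname{Tr}(C^\top AC)+\|u(C)\|^2}_{\text{negative modularity}}+\gamma\underbrace{\big(\sqrt K\,\|h(C)\|-1\big)}_{\text{collapse regularizer}} .
$$

Throughout, $\hat C$ is any minimizer of $\mathcal L$ over soft assignments, or any minimizer over hard assignments. All results hold for both choices.

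### 3.2 The degree-corrected block model

Fix $2\le k\le K$. The nodes have i.i.d. *types* $(y_i,\theta_i)$, whose fixed law has compact support $\mathcal T\subset[k]\times(0,\infty)$. Zhao et al. (2012) and Tsitsulin et al. (2023) take $\mathcal T$ finite. Given the types, edges appear independently with probabilities

$$p_{ij}=\tfrac{\lambda}{n}\,\theta_i\theta_jP_{y_iy_j}\le1\qquad(i<j),$$

where $P$ is fixed, symmetric and nonnegative (Karrer and Newman, 2011). Fix a constant $\Lambda$ bounding $\theta\theta'P_{yy'}$ on $\mathcal T\times\mathcal T$. Define

$$
\pi_a=\mathbb P(y=a)>0,\quad v_a=\mathbb E[\theta;\,y=a],\quad W_{ab}=v_av_bP_{ab},\quad w=W\mathbf 1,\quad \mathcal E=W-ww^\top .
$$

We scale $P$ so that $\sum_{a,b}W_{ab}=1$. Then $\lambda=\lambda_n$ is asymptotically the average degree, and $\mathcal E\mathbf 1=0$. We assume $\lambda\to\infty$, since at bounded degree a constant fraction of nodes is isolated. For a spare column $b>k$, set $\pi_b=w_b=\mathcal E_{ab}=0$. Let $x_a=\min\{x:(a,x)\in\mathcal T\}$.

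The model is *assortative* if $\mathcal E_{ab}<0$ for all distinct $a,b\le k$, which forces $\mathcal E_{aa}>0$. This is the hypothesis of Theorem 3.1 of Zhao et al. (2012), which Tsitsulin et al. (2023) adopt. We assume it only where stated.

### 3.3 Consistency

Let $Z$ be the true hard assignment, and let

$$\operatorname{err}(C)=\min_\tau\sum_i\big(1-C_{i,\tau(y_i)}\big),$$

where $\tau$ ranges over permutations of $[K]$. We always order the columns of $C$ so that the identity attains the minimum, and write $t_i=1-C_{i,y_i}$.

The minimizer is *strongly consistent* if $\operatorname{err}(\hat C)=0$ whp, and *weakly consistent* if $\operatorname{err}(\hat C)/n\to0$ in probability. The squared Frobenius distance used by Tsitsulin et al. lies between $\operatorname{err}^2/n$ and $2\operatorname{err}$, so these notions agree with theirs.

## 4 Method

We first study the large-graph limit of the loss and find the weights for which it prefers the truth. We then transfer the conclusions to the random graph.

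### 4.1 The window of weights

A *population assignment* is a measurable map $s$ from $\mathcal T$ to probability vectors in $\mathbb R^K$. The truth $s^*$ puts all weight on column $y$. Define

$$
\sigma_a=\frac{\mathbb E[\theta\,s(y,\theta);\,y=a]}{v_a},\qquad h(s)=\mathbb E\,s(y,\theta),\qquad D(s)=\min_\tau\mathbb E\big[1-s_{\tau(y)}(y,\theta)\big],
$$

$$
F(s)=-\sum_{a,b\le k}\mathcal E_{ab}\langle\sigma_a,\sigma_b\rangle+\gamma\big(\sqrt K\|h(s)\|-1\big).
$$

Then $F(s)-F(s^*)=G(s)-\gamma B(s)$, where the modularity lost and the balance gained are

$$
G(s)=\sum_a\mathcal E_{aa}\big(1-\|\sigma_a\|^2\big)-\sum_{a\ne b}\mathcal E_{ab}\langle\sigma_a,\sigma_b\rangle,\qquad B(s)=\sqrt K\big(\|\pi\|-\|h(s)\|\big).
$$

Consider the condition

$$G(s)-\gamma B(s)\ge\kappa D(s)\quad\text{for all }s. \tag{1}$$

The **window** $\Gamma$ is the set of $\gamma\ge0$ for which (1) holds with some $\kappa>0$. Let $\Gamma^+\supset\Gamma$ be the set for which it holds with $\kappa=0$.

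Put $\beta=\gamma\sqrt K/(2\|\pi\|)$. The *margin* of type $(a,x)$ against a column $b\ne a$ is

$$\mu_b(a,x)=\frac{x}{v_a}(\mathcal E_{aa}-\mathcal E_{ab})-\beta(\pi_a-\pi_b).$$

**Lemma 1.** *The sets $\Gamma$ and $\Gamma^+$ are intervals, and $\Gamma^+$ is the closure of $\Gamma$ whenever $\Gamma\neq\emptyset$. If (1) holds with $\kappa\ge0$, then all margins are at least $\kappa/2$ on $\mathcal T$.*

*Proof.* Condition (1) is preserved under limits and convex combinations of pairs $(\gamma,\kappa)$. This gives the first claim. Expanding $F$ in $(\sigma,h)$ around the truth gives

$$F(s)-F(s^*)=2\,\mathbb E\sum_{b\ne y}s_b(y,\theta)\,\mu_b(y,\theta)+O\big((\mathbb E[1-s_y])^2\big). \tag{2}$$

Move weight $\varepsilon$ from column $a$ to column $b$ on a measurable set of types of class $a$, and let $\varepsilon\to0$. Then (1) and (2) give $\mu_b\ge\kappa/2$ almost surely, and by continuity on all of $\mathcal T$. ∎

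### 4.2 Collapse regularization

The regularizer counts nodes, while modularity counts edges. The cheapest nodes to move for the sake of balance are therefore the low-degree nodes of large classes. With $\pi_{\min}=\min_{b\le K}\pi_b$, this suggests the quantity

$$\gamma_0=\min_{a:\ \pi_a>\pi_{\min}}\ \frac{x_a\,\mathcal E_{aa}\,\|\pi\|}{v_a\sqrt K\,(\pi_a-\pi_{\min})}.$$

We set $\gamma_0=\infty$ if there is no such $a$, that is, if $K=k$ and the sizes are equal.

**Theorem 2.** *In an assortative model, $0\in\Gamma$, and $\gamma_c=\sup\Gamma$ satisfies $\gamma_0\le\gamma_c\le4\gamma_0$. If $K=k=2$, then $\gamma_c=4\gamma_0$. Neither constant in the general bound can be improved.*

*Proof.* **Lower bound.** Given $s$, let $f(a)$ be the index of a largest coordinate of $\sigma_a$, and let $\alpha_a=\mathbb E[1-s_{f(a)};\,y=a]$. Since $1-\|\sigma_a\|^2\ge1-\sigma_{a,f(a)}\ge x_a\alpha_a/v_a$,

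$$G(s)\ge\sum_a\frac{x_a\mathcal E_{aa}}{v_a}\,\alpha_a+\sum_{a\ne b}|\mathcal E_{ab}|\langle\sigma_a,\sigma_b\rangle. \tag{3}$$

If $f$ is injective, then $D(s)\le\sum_a\alpha_a$. Otherwise $\langle\sigma_a,\sigma_b\rangle\ge K^{-2}$ for some $a\neq b$. In both cases $G\ge cD$, so $0\in\Gamma$.

Now rearrange $\pi\in\mathbb R^K$ into a vector $\pi'$. In each position $\ell$ in the image of $f$, put the largest $\pi_a$ with $f(a)=\ell$. Fill the other positions with the unused coordinates. Then $\pi'_{f(a)}\ge\pi_a$ for every class $a$, so

$$\|h(s)\|\,\|\pi\|\ge\langle h(s),\pi'\rangle\ge\sum_{a\le k}\big[(\pi_a-\alpha_a)\pi_a+\alpha_a\pi_{\min}\big].$$

Hence $B(s)\le\sqrt K\sum_a\alpha_a(\pi_a-\pi_{\min})/\|\pi\|$. By (3), every finite $\gamma\le\gamma_0$ lies in $\Gamma^+$, and Lemma 1 gives $\gamma_c\ge\gamma_0$.

**Upper bound.** Suppose $\gamma_0<\infty$. Let $a$ attain it, and choose $b$ with $\pi_b=\pi_{\min}$. As $\mathcal E\mathbf 1=0$, we have $\mathcal E_{aa}-\mathcal E_{ab}\le2\mathcal E_{aa}$. Thus $\mu_b(a,x_a)\ge0$ forces $\gamma\le4\gamma_0$.

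**Two clusters.** We may assume $\delta=\pi_1-\pi_2>0$. With $\xi=x_1\pi_1/v_1\le1$,

$$4\gamma_0=\frac{4\xi\,\mathcal E_{11}\sqrt{1+\delta^2}}{\delta(1+\delta)}. \tag{4}$$

Order the columns so that $\sigma_{11}\ge\sigma_{21}$. Put $\alpha=\min\{\mathbb E[s_2\mid y=1],\ \delta/(1+\delta)\}$ and $r=\delta-(1+\delta)\alpha\in[0,\delta]$. Then $0\le\sigma_{11}-\sigma_{21}\le1-\xi\alpha$ and $|h_1-h_2|\ge r$. Using $1-\alpha=(1+r)/(1+\delta)$,

$$G=2\mathcal E_{11}\big(1-(\sigma_{11}-\sigma_{21})^2\big)\ge2\xi\mathcal E_{11}\big(1-(1-\alpha)^2\big)=\frac{4\xi\mathcal E_{11}}{(1+\delta)^2}\int_r^\delta(1+z)\,dz .$$

The function $z/((1+z)\sqrt{1+z^2})$ increases on $[0,1]$, because its derivative has the sign of $1-z^3$. Therefore

$$B\le\sqrt{1+\delta^2}-\sqrt{1+r^2}=\int_r^\delta\frac{z\,dz}{\sqrt{1+z^2}}\le\frac{\delta}{(1+\delta)\sqrt{1+\delta^2}}\int_r^\delta(1+z)\,dz .$$

Comparing the two displays gives $G\ge4\gamma_0B$.

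**The constant 1.** Take $\theta\equiv1$, equal sizes, equal diagonal entries $\mathcal E_{aa}$, and $K>k$. Then $\gamma_0=\sqrt{k/K}\operatorname{Tr}\mathcal E$. The uniform assignment has $G=\operatorname{Tr}\mathcal E$ and $B=\sqrt{K/k}-1$. So $\gamma_c/\gamma_0\le(1-\sqrt{k/K})^{-1}$, which tends to 1 as $K\to\infty$. ∎

If $\mathcal E_{ab}>0$ for some $a\ne b$, merging these classes increases modularity, so $0\notin\Gamma^+$. The regularizer can prevent such merges.

**Theorem 3.** *Let $\theta\equiv1$, $K=k$ and $\pi_a=1/k$. Then $\Gamma\ne\emptyset$ if and only if $\mathcal E_{aa}>\mathcal E_{ab}$ for all $a\ne b$, and in that case $\Gamma$ contains all large $\gamma$. If $\varepsilon:=\max_{a\ne b}(\mathcal E_{ab})_+<\min_a\mathcal E_{aa}$, then $\Gamma$ contains every $\gamma>\varepsilon k(1+\sqrt k)$.*

*Proof.* The margins equal $k(\mathcal E_{aa}-\mathcal E_{ab})$, so necessity follows from Lemma 1.

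Suppose the margins are positive. Here $s$ is a stochastic matrix with rows $\sigma_a$. With $z=\sum_a\sigma_a-\mathbf 1$,

$$-B=\sqrt{1+\|z\|^2/k}-1\ge\frac{\|z\|^2}{k(1+\sqrt k)},$$

because the square root is at most $\sqrt k$. By (2) at $\gamma=0$, there is $\delta>0$ such that $G\ge cD$ on $\{D\le\delta\}$. By compactness, it remains to show that $G-\gamma B>0$ on $\{D\ge\delta\}$.

If $z=0$, then $\sum_b\langle\sigma_a,\sigma_b\rangle=1$ for each $a$, so $G=\sum_{a\ne b}(\mathcal E_{aa}-\mathcal E_{ab})\langle\sigma_a,\sigma_b\rangle$. This is positive unless $s$ is a permutation matrix. Hence $-B$ is bounded away from zero on the compact set $\{D\ge\delta,\ G\le0\}$, and every large $\gamma$ works.

For the last claim, let $S=\sum_a(1-\|\sigma_a\|^2)$. Then $\sum_{a\ne b}\langle\sigma_a,\sigma_b\rangle=S+\|z\|^2$, so

$$G-\gamma B\ge\big(\min_a\mathcal E_{aa}-\varepsilon\big)S+\Big(\frac{\gamma}{k(1+\sqrt k)}-\varepsilon\Big)\|z\|^2 .$$

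The right side vanishes only at permutation matrices. ∎

### 4.3 Theoretical insights

We now prove two theorems about the random graph:

1. For $\gamma\in\Gamma$, small excess loss implies small error.
2. For exact minimizers, the remaining errors are governed by a test on single nodes, which gives matching upper and lower bounds.

Both use the following standard estimates. Let $\hat v_a=n^{-1}\sum_{i:y_i=a}\theta_i$ and

$$\zeta(C)=\|u(C)-w\|+\|h(C)-\pi\|+|2m/(n\lambda)-1| .$$

Call the types *typical* if they lie in $\mathcal T$ and $\|\hat v-v\|\le n^{-1/3}$.

**Lemma 4.** *Fix $\varepsilon,\eta>0$. The following hold whp.*

*(i) The types are typical, and $\zeta(Z)\le n^{-1/3}$.*

*(ii) For every soft $C$ there is an $s$ with $|\mathcal L(C)-F(s)|\le\varepsilon$ and $|\operatorname{err}(C)/n-D(s)|\le\varepsilon$.*

*(iii) $e(S)\le\eta\lambda|S|$ whenever $|S|\le\eta n/(e\Lambda)$, and $e(S)\le2|S|$ whenever $|S|\le n/\lambda^3$.*

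*Moreover, for each fixed $s$, the hard assignment $C^s$ with labels drawn independently from $s(y_i,\theta_i)$ satisfies $\mathcal L(C^s)\to F(s)$ in probability. In particular, $\mathcal L(Z)\to F(s^*)$.*

*Proof.* (i) Apply Chebyshev's inequality to the types, and then to the edges given the types. All the deviations are $O_{\mathbb P}(n^{-1/2})$.

(ii) Condition on the types. For $f,g\in\{0,1\}^n$ and fixed $\varepsilon'>0$, Bernstein's inequality gives

$$\mathbb P\big(|f^\top(A-\mathbb EA)g|>\varepsilon'n\lambda\big)\le2e^{-cn\lambda}.$$

Since $\lambda\to\infty$, we can take a union bound over the $4^n$ pairs. Bilinearity extends the estimate to $f,g\in[0,1]^n$. The missing diagonal of $\mathbb EA$ contributes only $O(\lambda)$. Thus, uniformly in $C$,

$$\mathcal L(C)=-\sum_{a,b}\mathcal E_{ab}\langle\hat\sigma_a,\hat\sigma_b\rangle+\gamma\big(\sqrt K\|h(C)\|-1\big)+o_{\mathbb P}(1),\qquad\hat\sigma_a=\frac1{nv_a}\sum_{i:y_i=a}\theta_iC_i .$$

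The claim about $C^s$ follows from the law of large numbers.

Next cover $\mathcal T$ by finitely many disjoint cells $\{a\}\times I$, with $I$ an interval of length at most $\varepsilon'$. On each cell, let $s$ be the average of the rows $C_i$ whose types lie there, choosing it arbitrarily on empty cells. The cell frequencies converge. Hence $\hat\sigma_a$, $h(C)$ and $\operatorname{err}(C)/n$ are within $O(\varepsilon')+o_{\mathbb P}(1)$ of $\sigma_a$, $h(s)$ and $D(s)$, uniformly in $C$. Take $\varepsilon'$ small.

(iii) By a Chernoff bound, the probability that some set of $j$ nodes spans at least $\omega j$ edges is at most

$$\Big[\frac{en}{j}\Big(\frac{e\Lambda\lambda j}{2\omega n}\Big)^{\omega}\Big]^j .$$

For $\omega=\eta\lambda$ and $j\le\eta n/(e\Lambda)$, the bracket is $O(2^{-\eta\lambda})$. For $\omega=2$ and $j\le n/\lambda^3$, it is $O(1/\lambda)$. Sum over $j\ge1$. ∎

The test on single nodes comes from the gradient of the loss. Define the *scores*

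$$\psi_{i\ell}(C)=-m\frac{\partial\mathcal L}{\partial C_{i\ell}}=(AC)_{i\ell}-d_iu_\ell(C)-\frac mn\,\gamma\sqrt K\,\frac{h_\ell(C)}{\|h(C)\|}.$$

For a node $i$ of class $a$ and a column $b\ne a$, the idealized score difference is

$$X_{ib}=\sum_jA_{ij}\,g^{ab}_{y_j}-\lambda\beta(\pi_a-\pi_b),\qquad g^{ab}_\ell=\mathbf 1\{\ell=a\}-\mathbf 1\{\ell=b\}-w_a+w_b .$$

Let $X_i=\min_{b\ne y_i}X_{ib}$. Note that $|g^{ab}_\ell|\le2$. Given typical types, $\mathbb EX_{ib}=\lambda(\mu_b(y_i,\theta_i)+o(1))$ uniformly in $i$. Since $|(A(C-Z))_{i\ell}|\le(At)_i$, and $h\mapsto h/\|h\|$ is Lipschitz on the simplex,

$$\big|\psi_{i,y_i}(C)-\psi_{ib}(C)-X_{ib}\big|\le2(At)_i+M(\lambda+d_i)\,\zeta(C). \tag{5}$$

**Theorem 5.** *Let $\gamma\in\Gamma$. There are $c,M>0$ such that whp every soft assignment $C$ satisfies*

$$\operatorname{err}(C)\le\sum_i\Big(1+\frac{d_i}\lambda\Big)t_i\le Mn\big(\mathcal L(C)-\mathcal L(Z)\big)_++ne^{-c\lambda}.$$

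*If $\lambda\ge M\log n$, the last term can be omitted.*

*Proof.* Take $\kappa>0$ from (1). Fix $\eta\in(0,\frac14]$ with $4\eta(\Lambda+1)\le\kappa/12$, and let $\delta=\eta^2/(e\Lambda)$. We work on the events of Lemma 4, with $\varepsilon$ small.

**Far from the truth.** If $\operatorname{err}(C)>\delta n$, then (1) and Lemma 4 give $\mathcal L(C)-\mathcal L(Z)\ge\kappa\delta/2$. The weighted sum is at most $3n$, so the claim holds.

**Near the truth.** Suppose $\operatorname{err}(C)\le\delta n$, and let $\Delta=C-Z$. The rows of $\Delta$ have norms at most $\sqrt2\,t_i$, so $\operatorname{Tr}(\Delta^\top A\Delta)\le2t^\top At$. The terms $\|u\|^2$ and $\|h\|$ are convex in $C$ and lie above their tangents at $Z$. Hence

$$m\big(\mathcal L(C)-\mathcal L(Z)\big)\ge\sum_i\sum_{b\ne y_i}C_{ib}\big(\psi_{i,y_i}(Z)-\psi_{ib}(Z)\big)-t^\top At .$$

By (5) applied to $Z$, the double sum is at least $\sum_it_i\big(X_i-\eta(\lambda+d_i)\big)$.

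For the quadratic term, use $t_it_j\le\eta(t_i+t_j)+(\min\{t_i,t_j\}-\eta)_+$. When $z\ge\eta$, the set $\{i:t_i>z\}$ has at most $\delta n/\eta$ elements, so Lemma 4(iii) applies to it. This gives

$$t^\top At\le2\eta\sum_id_it_i+2\int_\eta^1e(\{i:t_i>z\})\,dz\le2\eta\sum_i(\lambda+d_i)t_i .$$

Put $V_{ib}=4\eta(\lambda+d_i)-X_{ib}$ and $\Xi=\sum_i\sum_{b\ne y_i}(V_{ib})_+$, which does not depend on $C$. We have shown that

$$\eta\sum_i(\lambda+d_i)t_i\le m\big(\mathcal L(C)-\mathcal L(Z)\big)+\Xi. \tag{6}$$

Now condition only on typical types. By Lemma 1, $\mathbb EV_{ib}\le-\kappa\lambda/4$ for large $n$. Up to a constant, $V_{ib}$ is a linear combination of the $A_{ij}$ with coefficients in $[-3,3]$. For a small fixed $z\in(0,\frac13]$, therefore,

$$\mathbb Ee^{zV_{ib}}\le\exp(-z\kappa\lambda/4+9z^2\Lambda\lambda)\le e^{-2c\lambda}.$$

Both $\mathbb E\,\Xi$ and $\mathbb P(\Xi>0)$ are thus $O(ne^{-2c\lambda})$. So whp $\Xi\le ne^{-c\lambda}$, and whp $\Xi=0$ if $\lambda\ge M\log n$. Divide (6) by $\eta\lambda$ and use $m\le n\lambda$. ∎

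In an assortative model with equal sizes and $K=k$, Theorem 2 gives $\Gamma=[0,\infty)$. Since $\mathcal L(\hat C)\le\mathcal L(Z)$, Theorem 5 already contains the main theorem of Tsitsulin et al. (2023).

To obtain sharp rates, suppose that $\gamma\in\Gamma$ and that all entries of $P$ are positive. Define

$$\varphi_b(z;a,x)=x\sum_{\ell\le k}P_{a\ell}v_\ell\big(1-e^{-zg^{ab}_\ell}\big)-z\beta(\pi_a-\pi_b),$$

$$J(a,x)=\min_{b\ne a}\ \max_{z\ge0}\ \varphi_b(z;a,x),\qquad N_n=\frac n{\sqrt\lambda}\,\mathbb E\,e^{-\lambda J(y,\theta)} .$$

Each $\varphi_b$ is strictly concave, vanishes at $z=0$, and has slope $\mu_b\ge\kappa/2$ there. It tends to $-\infty$ uniformly on $\mathcal T$, because $g^{ab}_\ell<0$ for some $\ell\le k$: take $\ell=b$ if $b\le k$, and any $\ell\neq a$ otherwise. Hence the maximizing $z$ and the value $J$ both stay in compact subsets of $(0,\infty)$.

**Lemma 6.** *Under these assumptions, let $\lambda=O(\log n)$ and fix $r\in\mathbb R$. Uniformly over typical types and nodes $i$,*

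$$\mathbb P(X_i\le r\mid\text{types})\asymp\nu_i:=\lambda^{-1/2}e^{-\lambda J(y_i,\theta_i)} .$$

*Proof.* Fix $b$, write $X=X_{ib}$, and let $z$ maximize $\varphi=\varphi_b(\cdot\,;y_i,\theta_i)$. Since $\lambda n^{-1/3}\to0$ and $\sum_jp_{ij}^2\to0$, we have $\mathbb Ee^{-zX}=e^{-\lambda\varphi(z)+o(1)}$.

Let $\tilde{\mathbb P}$ have density proportional to $e^{-zX}$. Under $\tilde{\mathbb P}$, the $A_{ij}$ are independent Bernoulli variables with means $p_{ij}\exp(-zg^{ab}_{y_j})(1+O(\lambda/n))$. So $X$ has mean $\lambda\varphi'(z)+o(1)=o(1)$ and variance of order $\lambda$.

By the Berry–Esseen theorem, the distribution function of $X$ is within $O(\lambda^{-1/2})$ of the matching normal one. For a large constant $\ell_0$, every interval of length $\ell_0$ therefore has $\tilde{\mathbb P}$-probability $O(\lambda^{-1/2})$, while $(r-\ell_0,r]$ has probability at least $c\lambda^{-1/2}$. Summing a geometric series over consecutive intervals gives

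$$\mathbb P(X\le r)=\mathbb Ee^{-zX}\cdot\tilde{\mathbb E}\big[e^{zX};X\le r\big]\asymp\lambda^{-1/2}e^{-\lambda\varphi(z)} .$$

The event $\{X_i\le r\}$ is a union of $K-1$ such events. ∎

We can now state the main result.

**Theorem 7.** *Let $\hat C$ minimize $\mathcal L$ over soft assignments or over hard assignments.*

*(a) If $\gamma\notin\Gamma^+$, then $\operatorname{err}(\hat C)\ge cn$ whp, however fast $\lambda$ grows. If $\gamma\in\Gamma$, then $\hat C$ is weakly consistent.*

*Suppose next that $\gamma\in\Gamma$ and that $P$ has positive entries.*

*(b) $\hat C$ is strongly consistent if and only if $N_n\to0$.*

*(c) If $N_n\to\infty$, then whp*

$$cN_n\le\#\{i:t_i=1\}\le\operatorname{err}(\hat C)\le\#\{i:t_i>0\}\le MN_n .$$

*(d) If $\mathcal T$ is finite and $J_*=\min_{\mathcal T}J$, then $N_n\asymp n\lambda^{-1/2}e^{-J_*\lambda}$, and $\hat C$ is strongly consistent if and only if*

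$$J_*\lambda-\log n+\tfrac12\log\log n\to+\infty .$$

*Proof.* (a) Weak consistency follows from Theorem 5. If $\gamma\notin\Gamma^+$, some $s_0$ has $F(s_0)=F(s^*)-3\delta$ with $\delta>0$. Comparison with $C^{s_0}$ gives $\mathcal L(\hat C)\le F(s^*)-2\delta$ whp. For $\varepsilon\le\delta$, the $s$ that Lemma 4(ii) associates with $\hat C$ has $F(s)\le F(s^*)-\delta$. By (2), $|F(s)-F(s^*)|\le MD(s)$. Hence $\operatorname{err}(\hat C)/n\ge\delta/M-\varepsilon$, and we take $\varepsilon$ small.

(b) and (c). If $\lambda\ge M\log n$ with $M$ large, then $N_n\to0$, and Theorem 5 gives strong consistency. Passing to subsequences, we may therefore assume $\lambda=O(\log n)$. By Theorem 5 and Lemma 4(i), whp

$$\sum_id_it_i\le n/\lambda^3,\qquad\zeta(\hat C)=O\big(n^{-1/3}+e^{-c\lambda}\big)=o(\lambda^{-2}). \tag{7}$$

**Step 1: optimality at one node.** Suppose $\hat C_{i\ell}=\alpha>0$, and move this weight to another column $\ell'$. The move is feasible in both the soft and the hard problem. Since $A_{ii}=0$ and $\|h\|\ge K^{-1/2}$, it increases $m\mathcal L$ by at most

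$$\alpha\big(\psi_{i\ell}(\hat C)-\psi_{i\ell'}(\hat C)\big)+\alpha^2\Big(\frac{d_i^2}{2m}+\frac{\gamma Km}{n^2}\Big),$$

and this must be nonnegative. Let $H=\{i:d_i>\lambda^2\}$. For $i\notin H$ we obtain $\psi_{i\ell}\ge\psi_{i\ell'}-o(1)$. By (5) and (7), uniformly over $i\notin H$,

$$t_i>0\ \Rightarrow\ X_i\le2(At)_i+o(1),\qquad t_i<1\ \Rightarrow\ X_i\ge-2(At)_i-o(1).$$

Define $U_r=\{i:X_i\le r\}$, $R=U_{19}\cup H$ and $Y=\{i:(At)_i\ge9\}$. Then

$$U_{-19}\setminus(H\cup Y)\ \subset\ \{i:t_i=1\}\ \subset\ \{i:t_i>0\}\ \subset\ R\cup Y. \tag{8}$$

**Step 2: removing the dependence on $\hat C$.** Let $Y_0$ be the set of nodes with at least two neighbors in $R$. A node of $Y$ has at least nine neighbors with $t_j>0$. By (8), a node of $Y\setminus Y_0$ has at least eight neighbors in $Y$.

By (7), $|Y|\le\sum_jd_jt_j\le n/\lambda^3$. Lemma 4(iii) then gives $8|Y\setminus Y_0|\le2e(Y)\le4|Y|$, and so

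$$|Y|\le2|Y_0|. \tag{9}$$

The sets $U_r$, $H$ and $Y_0$ do not involve the minimizer.

**Step 3: counting.** In this step we condition only on typical types. Put $\hat N=\sum_i\nu_i$, and note that $e^{-M\lambda}\le\nu_i\le e^{-c\lambda}$. A Chernoff bound gives $\mathbb P(d_i>\lambda^2-2)\le e^{-\lambda^2}=o(\nu_i)$. Thus $\mathbb E|H|=o(\hat N)$.

Take distinct nodes $i,j,l$. Let $\mathcal A_j$ be the event that, after deleting any edges from $j$ to $\{i,l\}$, we have $X_j\le23$ or $d_j>\lambda^2-2$. Define $\mathcal A_l$ symmetrically. One edge changes $X_j$ by at most 2, so

$$\{j\in R\}\subset\mathcal A_j\subset\{X_j\le27\}\cup\{d_j>\lambda^2-2\}.$$

Lemma 6 gives $\mathbb P(\mathcal A_j)\le M\nu_j$. The events $\mathcal A_j$, $\mathcal A_l$, $\{A_{ij}=1\}$ and $\{A_{il}=1\}$ depend on disjoint sets of node pairs, and are independent. Consequently

$$\mathbb E|Y_0|\le Mn(\lambda/n)^2\hat N^2\le M\lambda^2e^{-c\lambda}\hat N=o(\hat N).$$

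Finally, the events $\{i\in U_r\}$ and $\{j\in U_r\}$ are independent given $A_{ij}$. For either value of $A_{ij}$, the conditional probability of the first is at most $\mathbb P(X_i\le r+2)$, and likewise for the second. Their covariance is $p_{ij}(1-p_{ij})$ times the product of the changes in these two conditional probabilities, so it is at most $Mp_{ij}\nu_i\nu_j$. For $r=\pm19$ this yields

$$\mathbb E|U_r|\asymp\hat N,\qquad\operatorname{Var}|U_r|\le M\hat N+M(\lambda/n)\hat N^2. \tag{10}$$

**Step 4: conclusion.** Over the random types, $\hat N$ has mean $N_n$ and variance at most $e^{-c\lambda}N_n$.

If $N_n\to0$, then $R=\emptyset$ whp. Hence $Y_0=\emptyset$, and $Y=\emptyset$ by (9). By (8), $\hat C=Z$.

If $N_n\to\infty$, then $\hat N/N_n\to1$ in probability. By (10) and Chebyshev's inequality, $|U_{\pm19}|\asymp N_n$ whp. By Markov's inequality and (9), $|H|+|Y|=o_{\mathbb P}(N_n)$. Now (8) gives (c).

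If $N_n$ tends to a finite positive limit along a subsequence, then $\hat N$ tends to the same limit in probability, and $H=Y=\emptyset$ whp. By (10),

$$\mathbb P(U_{-19}\ne\emptyset\mid\text{types})\ge\frac{(\mathbb E|U_{-19}|)^2}{\mathbb E|U_{-19}|^2}\ge c$$

for a set of types of probability tending to 1. By (8), some $t_i$ equals 1 with probability bounded away from zero.

If $N_n\not\to0$, one of the last two cases occurs along a subsequence. This proves (b).

(d) The estimate for $N_n$ is immediate. The function $\lambda\mapsto J_*\lambda+\frac12\log\lambda-\log n$ has derivative between $J_*$ and $J_*+1$ for $\lambda\geq1$, and it is $O(1)$ at $\lambda_0=(\log n-\frac12\log\log n)/J_*$. It therefore tends to $+\infty$ exactly when $\lambda-\lambda_0\to+\infty$. ∎

Rounding each row of $\hat C$ to its largest entry keeps the rows with $t_i=0$ right and the rows with $t_i=1$ wrong. The threshold and the error count therefore also hold for the rounded labels.

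## 5 Examples

We apply the results in five scenarios. Unless stated otherwise, $\theta\equiv1$ and $K=k$.

**Symmetric classes.** Take equal sizes, with edge probability $\alpha\log n/n$ within classes and $\alpha'\log n/n$ between them, where $\alpha>\alpha'>0$. Then $\Gamma=[0,\infty)$ and $J_*\lambda=(\sqrt\alpha-\sqrt{\alpha'})^2(\log n)/k$. For every $\gamma$, the minimizer is strongly consistent if and only if

$$(\sqrt\alpha-\sqrt{\alpha'})^2\ge k .$$

No estimator is strongly consistent when $(\sqrt\alpha-\sqrt{\alpha'})^2<k$ (Abbe and Sandon, 2015), so DMoN attains the optimal threshold.

**Two unequal classes.** Let $P_{11}=P_{22}=p>P_{12}=q>0$. Then

$$\mathcal E_{11}=\det W=\pi_1^2\pi_2^2(p^2-q^2)\le\big(\pi_1\pi_2/\|\pi\|^2\big)^2 .$$

For a 60/40 split with $p=4q$, formula (4) gives $\gamma_c\approx2.24$, so DMoN is consistent. For a 75/25 split it gives $\gamma_c<0.54$ for all $p$ and $q$. DMoN is then inconsistent at every density, although modularity is consistent. Degree parameters independent of the labels multiply $\gamma_c$ by $x_1/\mathbb E\theta\le 1$.

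**A lower threshold than modularity.** In the same model, let $\delta=\pi_1-\pi_2>0$ and $q\to0$, so that $p\to p_0=\|\pi\|^{-2}$. At $\gamma=0$ we have $J_*\le\pi_2p+\pi_1q\to\pi_2p_0$.

Now fix a small $\gamma>0$, which by (4) lies in $\Gamma$ for all small $q$. For class 2, the limit of $\varphi(z)$ is at least $z\beta\delta$, so $J(2,1)\to\infty$. For class 1, the limit is $\pi_1p_0(1-e^{-2\pi_2^2p_0z})-z\beta\delta$, whose maximum tends to $\pi_1p_0$ as $\gamma\to0$. The regularizer can therefore divide the degree needed for exact recovery by any factor less than $\pi_1/\pi_2$.

**Classes that modularity merges.** Take three equal classes and

$$P=\frac15\begin{pmatrix}8&6&1\\6&8&1\\1&1&13\end{pmatrix},\qquad\mathcal E=\frac1{45}\begin{pmatrix}3&1&-4\\1&3&-4\\-4&-4&8\end{pmatrix}.$$

Modularity is inconsistent because $\mathcal E_{12}>0$. Theorem 3 puts every $\gamma>(1+\sqrt3)/15$ in $\Gamma$, so DMoN is consistent.

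**Spare clusters.** Consider any model with $K>k$, and let $0<\gamma\in\Gamma^+$. The margins against an empty column are nonnegative, and $x_a/v_a\le1/\pi_a$, so $\mathcal E_{aa}\ge\beta\pi_a^2$. Summing over $a$ and using $\operatorname{Tr}\mathcal E\le1-1/k$ and $\|\pi\|\ge k^{-1/2}$ gives

$$\gamma\le2(1-1/k)\sqrt{k/K}.$$

Tsitsulin et al. (2023) use $K=16$ in their experiments. With this $K$ and $\gamma=1$, the minimizer is inconsistent in every DC-SBM with at most five classes.

## 6 Conclusion

We determined when minimizing the DMoN loss recovers the classes of a DC-SBM. The weight of the regularizer must lie in a window, which we bounded explicitly. Within the window, the single quantity $N_n$ gives both the order of the error and the exact condition for strong consistency, for soft and hard assignments alike.

Our results keep $k$ and $K$ fixed. They do not decide the weights in $\Gamma^+\setminus\Gamma$, of which there are at most two when $\Gamma\neq\emptyset$. Theorem 5 applies to any network that reaches a small loss, but whether gradient descent reaches one remains open.
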